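\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\AErr}{\mathrm{AE}}
\newcommand{\LErr}{\mathrm{LE}}
\newcommand{\cnt}[2]{\langle #1,#2\rangle}

\title{Model Selection without Learning:\\ Estimating the Minimum Risk of an Unlearnable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested model selection decides whether to enlarge a model by estimating how much its minimum risk would fall. We prove that this can be done, with no assumption on the data distribution, for models that cannot be learned at all. We construct a multiclass model whose minimum empirical risk is within $\mathcal{O}(n^{-1/2})$ of its minimum risk under every distribution. Yet every learning rule, at every sample size, has risk arbitrarily close to one on some distribution that the model fits perfectly. In nested families built from this model, a threshold test on training errors finds the most parsimonious optimal model. For all models defined by pairwise constraints, we identify a combinatorial dimension that determines the worst-case error of the minimum empirical risk up to a constant factor. With $J$ labels, the largest ratio between the sample sizes needed for learning and for assessing a model lies between the orders $\log\log\log J$ and $\log\log J$. The upper bound replaces the factor $\log J$ in the classical Natarajan bound by $\log\log J$. The lower bound comes from an explicit finite group, defined by counting trees in words.
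\end{abstract}

\tableofcontents

\section{Introduction}\label{Sec1}

Labeled data are expensive, and large models need a great deal of them. Before paying this cost, one would like to know whether a larger model is any better than a smaller one. The answer depends on one number for each model, its minimum risk. We call the estimation of this number \textit{assessing} the model. \textit{Learning} the model means producing a predictor that attains it.

In \cite{hajiani}, Hajiani and Seyfe build model selection on assessment. They arrange the models in a nested family and compute the successive empirical excess risk (SEER), the drop in minimum empirical risk caused by one expansion. Their nested empirical risk (NER) method and its sorted version (S-NER) accept an expansion when the SEER reaches a threshold. For Glivenko--Cantelli loss classes, they show that a suitable threshold exists. This threshold may depend on the unknown distribution. A Glivenko--Cantelli assumption that is uniform over all distributions removes the dependence, but it also makes every model in the family learnable.

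This leads to a basic question. Must a model be learnable before we can tell how good it is?

Earlier work gives partial answers. In \cite{ssss}, Shalev-Shwartz et al.\ prove that if a model is learnable by a rule whose output lies in the model, then its minimum empirical risk converges to its minimum risk uniformly over all distributions. For binary classification the converse holds too, since both properties are equivalent to a finite Vapnik--Chervonenkis dimension. Related reductions from learning to refutation are given in \cite{kothari,vadhan}. Lower bounds for distribution-free testing and falsification of models are given in \cite{blais,muller}.

On the other hand, assessment is sometimes cheaper. In \cite{jiao}, Jiao et al.\ show that the Bayes error on a finite alphabet can be estimated with a logarithmic factor fewer samples than are needed to attain it. Larger savings are known under assumptions on the covariates \cite{kong}, or when only actively requested labels are counted \cite{blum}. To our knowledge, no unlearnable classification model was known whose minimum risk can be estimated from ordinary samples under all distributions.

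In this paper, we construct such a model, and the separation is as wide as possible. Its minimum empirical risk converges at the rate $n^{-1/2}$, as for a single fixed predictor. No learning rule guarantees any positive accuracy, even when the model contains a perfect predictor. In particular, the implication of \cite{ssss} has no converse.

The separation requires infinitely many labels, so we also ask what remains of it with $J$ labels. The classical bounds for a model of Natarajan dimension $\nu$ give a sample size of order $\nu\log J$ at fixed accuracy \cite{natarajan,bendavid,daniely}. In \cite{brukhim}, Brukhim et al.\ show that the dependence on $J$ cannot be removed. They use the simplicial complexes without empty squares of Januszkiewicz and \'Swi\k{a}tkowski \cite{js}. Recent sharp bounds are stated in terms of the Daniely--Shalev-Shwartz (DS) dimension \cite{ds,pabbaraju}. We show that $\nu\log\log J$ samples always suffice. We also give a new, elementary construction of complexes without empty squares, which shows that order $\log\log\log J$ samples can be necessary when $\nu=1$.

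The main contributions are the following.
\begin{enumerate}
\item We construct a model that can be assessed at the rate $n^{-1/2}$ and cannot be learned. In nested families built from it, S-NER succeeds with a distribution-free threshold (Theorems \ref{MainTH} and \ref{SortTH}).
\item We introduce the conflict dimension $t$. For models defined by pairwise constraints, the worst-case error of the minimum empirical risk has the exact order $\min(1,\sqrt{t/n})$. If $t$ is infinite, no estimator is uniformly consistent (Theorem \ref{ConflictTH}).
\item With $J$ labels, learning costs at most $\mathcal{O}(\log\log J)$ times as many samples as assessment by the minimum empirical risk. It can cost order $\log\log\log J$ times as many (Theorems \ref{LearnTH} and \ref{RatioTH}).
\end{enumerate}

Section \ref{Sec2} fixes the notation, and Section \ref{Sec3} defines the combinatorial notions. Section \ref{Sec4} bounds the error of the minimum empirical risk and of the SEER. Section \ref{Sec5} contains the construction and the separation. Section \ref{Sec6} treats finitely many labels, Section \ref{Sec7} gives two applications, and Section \ref{Sec8} concludes. The longer proofs are in the appendices.

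\section{Preliminaries}\label{Sec2}

Let $\Xc$ and $\Yc$ be countable sets of inputs and labels. A \textit{point} is a pair $z=(x,y)$, and a \textit{model} $\Mc$ is a nonempty set of predictors $f:\Xc\to\Yc$. We use the zero--one loss. For a distribution $P$ on $\Xc\times\Yc$, the risk and the minimum risk are
\begin{equation}
R_P(f)=P\{(x,y):f(x)\neq y\},\qquad R_P(\Mc)=\inf_{f\in\Mc}R_P(f).
\end{equation}
The distribution $P$ is arbitrary. In particular, the label need not be a function of the input.

Let $S_n=(z_1,\dots,z_n)$ be an i.i.d.\ sample from $P$, with empirical distribution $P_n$. The minimum empirical risk is $R_{P_n}(\Mc)$. In a nested family $\Mc_1\subseteq\dots\subseteq\Mc_L$, the $k$-th SEER is
\begin{equation}
\Delta R_{emp}(S_n,k)=R_{P_n}(\Mc_{k-1})-R_{P_n}(\Mc_k).
\end{equation}
The true order $K$ is the least $k$ with $R_P(\Mc_k)=R_P(\Mc_L)$. With a threshold $\gamma$, NER returns the largest $k$ whose SEER is at least $\gamma$, or $1$ if there is none. S-NER builds the family from the data. At each step it chooses the expansion with the largest SEER, and it stops when that SEER is below $\gamma$ \cite{hajiani}.

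The letters $C$ and $c$ in inequalities denote positive absolute constants, and $\log$ has base two. We use McDiarmid's inequality: if changing one of $n$ independent arguments changes a function $g$ by at most $b$, then $\Pb\{g-\Eb g\geq u\}\leq\exp(-2u^2/(nb^2))$ and $\mathrm{Var}(g)\leq nb^2$. We also use the maximal inequality and Dudley's entropy bound for sub-Gaussian processes. These tools can be found in \cite{wainwright}.

\section{Concepts and Definitions}\label{Sec3}

We first define the two errors that we compare.

\begin{definition}[\textbf{Assessment and Learning Errors}]
For a model $\Mc$, let
\begin{align}
\AErr_n(\Mc)&=\sup_P\ \Eb\big|R_{P_n}(\Mc)-R_P(\Mc)\big|,\\
\LErr_n(\Mc)&=\inf_{\hat f}\ \sup_P\ \big(\Eb R_P(\hat f)-R_P(\Mc)\big).
\end{align}
The infimum is over all rules, possibly randomized, that map $S_n$ to a predictor $\hat f$. This predictor need not belong to $\Mc$. The model is learnable if $\LErr_n(\Mc)\to0$.
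\end{definition}

The classical growth function counts all patterns of errors on a sample. The minimum empirical risk depends only on the patterns that cannot be improved, so we count only those.

\begin{definition}[\textbf{Consistent Sets}]
A finite set of points is consistent if some $f\in\Mc$ satisfies $f(x)=y$ at all of its points. We write $\Pi(N)$ for the largest number of inclusion-maximal consistent subsets of a set of at most $N$ points.
\end{definition}

\begin{definition}[\textbf{Conflict Dimension}]
A conflict set of order $t$ consists of $t$ inconsistent pairs $\{u_1,v_1\},\dots,\{u_t,v_t\}$ such that every choice of one point from each pair is consistent. The conflict dimension of $\Mc$ is the supremum of these orders.
\end{definition}

The $2t$ points of a conflict set are necessarily distinct. If we also require that $u_i$ and $v_i$ have the same input for every $i$, we obtain the \textit{Natarajan dimension}. Hence the Natarajan dimension is at most the conflict dimension.

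\begin{definition}[\textbf{Pairwise Model}]
A model is pairwise if a finite set is consistent whenever all its subsets of size at most two are consistent. Its consistency graph has the consistent points as vertices and the consistent pairs as edges.
\end{definition}

For example, the monotone maps from a finite partially ordered set to a chain form a pairwise model. In a pairwise model, the consistent sets are the cliques of the consistency graph. A conflict set is a vertex set that induces a complete graph minus a perfect matching. In particular, a conflict set of order two is an induced four-cycle.

The next section relates these notions to the assessment error.

\section{Model Assessment in Nested Model Families}\label{Sec4}

\subsection{Properties of Minimum Empirical Risks}

Our first result bounds the bias of the minimum empirical risk. It does not require the empirical risks of the individual predictors to converge uniformly.

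\begin{theorem}\label{GrowthTH}
Let $t\geq1$ be an integer, and suppose that $\Pi(N)\leq(eN/t)^t$ for every $N\geq t$. Then, for every $P$ and $n$,
\begin{equation}
0\leq R_P(\Mc)-\Eb R_{P_n}(\Mc)\leq C\sqrt{t/n},
\qquad
\Eb\big(R_{P_n}(\Mc)-R_P(\Mc)\big)^2\leq Ct/n.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{APPA}.
\end{proof}

For pairwise models, the hypothesis follows from a known bound on the number of maximal cliques \cite{farber,balas,alekseev}. We include its short proof.

\begin{lemma}\label{CliqueLEM}
A pairwise model of finite conflict dimension $t\geq1$ has $\Pi(N)\leq(eN/(2t))^{2t}$ for every $N\geq2t$.
\end{lemma}
\begin{proof}
For a finite graph $G$, let $m(G)$ count its maximal cliques. Let $p(G)$ count the vertex sets, including the empty set, that induce a complete graph minus a perfect matching. Both are one for the graph without vertices. We prove $m\leq p$ by induction.

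Fix a vertex $v$. For each $u\neq v$ not adjacent to $v$, let $G_u$ be the graph induced on the common neighbors of $u$ and $v$. Then $p(G)=p(G-v)+\sum_u p(G_u)$.

The map $A\mapsto A\setminus\{v\}$ is injective on the maximal cliques of $G$. Suppose that $A\setminus\{v\}$ is not maximal in $G-v$. Then $v\in A$, and some $u\notin A$ is adjacent to all of $A\setminus\{v\}$ but not to $v$. In that case $A\setminus\{v\}$ is a maximal clique of $G_u$. Hence $m(G)\leq m(G-v)+\sum_u m(G_u)\leq p(G)$.

It follows that $\Pi(N)\leq\sum_{i\leq2t}\binom Ni\leq(eN/(2t))^{2t}$.
\end{proof}

We can now determine the assessment error of every pairwise model.

\begin{theorem}\label{ConflictTH}
There is an absolute constant $\varepsilon_0>0$ such that the following hold for every model $\Mc$ of conflict dimension $1\leq t\leq\infty$.
\begin{enumerate}
\item $\AErr_n(\Mc)\geq\frac14\min(1,\sqrt{t/n})$.
\item If $\Mc$ is pairwise, then $\AErr_n(\Mc)\leq C\min(1,\sqrt{t/n})$.
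\item Let $t\geq2$. An estimator that is within $\varepsilon_0$ of $R_P(\Mc)$ with probability at least $2/3$, for every $P$, needs at least $ct/\log t$ samples. If $t=\infty$, there is no such estimator.
\end{enumerate}
\end{theorem}
\begin{proof}
The second statement follows from Theorem \ref{GrowthTH} and Lemma \ref{CliqueLEM}. For the others, note that a distribution $Q$ supported on a conflict set satisfies
\begin{equation}\label{ConflictEQ}
1-R_Q(\Mc)=\sum_i\max\big(Q(u_i),Q(v_i)\big)=\frac12+\frac12\sum_i|Q(u_i)-Q(v_i)|.
\end{equation}
Let $P$ be uniform on a conflict set of order $s=\min(t,n)$, and put $D_i=nP_n(u_i)-nP_n(v_i)$. This is a sum of independent symmetric variables in $\{-1,0,1\}$, with variance $\sigma^2=n/s\geq1$. Its fourth moment is at most $\sigma^2+3\sigma^4\leq4\sigma^4$. H\"older's inequality gives $\Eb|D_i|\geq(\Eb D_i^2)^{3/2}/(\Eb D_i^4)^{1/2}\geq\sigma/2$. By \eqref{ConflictEQ}, the bias is at least $s\sigma/(4n)=\frac14\sqrt{s/n}$.

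For the third statement, we use a lower bound of Valiant and Valiant \cite{vv}. For a small absolute constant $\varepsilon_0$, estimating the total variation distance between an unknown distribution $p$ on $\{1,\dots,s\}$ and the uniform distribution within $2\varepsilon_0$, with probability $2/3$, requires $cs/\log s$ samples. Take any finite $s\leq t$, and put $Q(u_i)=p_i/2$ and $Q(v_i)=1/(2s)$. A sample from $Q$ can be simulated from a sample from $p$. By \eqref{ConflictEQ}, the total variation distance equals $1-2R_Q(\Mc)$.
\end{proof}

\subsection{Distribution-Free PAC Bounds on the SEER}

These results give a threshold for NER that does not depend on the distribution.

\begin{corollary}[\textbf{SEER PAC Bounds}]\label{SEERCOR}
Let $\Mc_1\subseteq\dots\subseteq\Mc_L$ be pairwise models of conflict dimension at most $t$, where $t\geq1$. For $0<\delta<1$, put $\gamma=C\sqrt{(t+\ln(2L/\delta))/n}$. For every $P$, with probability at least $1-\delta$,
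\begin{equation}
\big|\Delta R_{emp}(S_n,k)-\big(R_P(\Mc_{k-1})-R_P(\Mc_k)\big)\big|<\gamma,\qquad k=2,\dots,L.
\end{equation}
On this event, NER returns an order at most $K$. It returns $K$ if $K=1$ or $R_P(\Mc_{K-1})-R_P(\Mc_K)\geq2\gamma$.
\end{corollary}
\begin{proof}
One observation changes $R_{P_n}(\Mc_k)$ by at most $1/n$. Combine Theorem \ref{GrowthTH} and Lemma \ref{CliqueLEM} with McDiarmid's inequality and a union bound over $k$. On the resulting event, every SEER with $k>K$ is below $\gamma$. Under the gap condition, the $K$-th SEER is above $\gamma$.
\end{proof}

In the next section, we show that $t=1$ is possible for a model that cannot be learned.

\section{Model Sorting and Selection without Learning}\label{Sec5}

As in \cite{js,brukhim}, the predictors will be the elements of a finite group, and the labels will be cosets. The use of retractions onto subgroups also comes from \cite{js}. The group itself is different, and it is given by a direct formula.

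\subsection{A Group of Tree Counts}

Fix an integer $d\geq2$ and a prime $q$. We consider words in the letters $1,\dots,d$.

\begin{definition}[\textbf{Pattern}]
A pattern is a nonempty finite tree with a direction on each edge and a letter at each vertex, subject to one condition: every connected subtree that carries exactly $k$ distinct letters has at most $2^{k-1}$ vertices.
\end{definition}

Adjacent vertices of a pattern carry different letters. Connected subtrees and reorientations of patterns are patterns. Up to isomorphism, at most $(8d)^m$ patterns have $m$ vertices, so there are at most $(8d)^{2^d}$ patterns in total.

For a pattern $\tau$ and a word $w$, consider the maps $p$ that send each vertex to a position of $w$ with the same letter, such that $p(u)<p(v)$ for every edge $u\to v$. These maps need not be injective. Let $\cnt\tau w$ be their number modulo $q$. For a forest, the count is the product of the counts of its components, and the empty forest has count one.

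Two identities hold. Let $\tau'$ be obtained from $\tau$ by reversing one edge, and let $\tau_1,\tau_2$ be the components left when that edge is deleted. The two ends of the edge never share a position, so
\begin{equation}\label{ReverseEQ}
\cnt\tau w+\cnt{\tau'}w=\cnt{\tau_1}w\cnt{\tau_2}w.
\end{equation}
Next, classifying the maps by the set $D$ of vertices that they send into $w$ gives
\begin{equation}\label{ConcatEQ}
\cnt\tau{ww'}=\sum_D\cnt{\tau[D]}w\cnt{\tau[D^c]}{w'}.
\end{equation}
Here $\tau[D]$ is the induced forest, and the sum is over the sets $D$ with no edge directed from $D^c$ to $D$. Identities of these two forms are familiar from the graph coalgebras of Sinha and Walter \cite{sinha} and from the Butcher group \cite{butcher}.

Call two words equivalent if all their counts agree. By \eqref{ConcatEQ}, concatenation makes the equivalence classes a finite monoid $F$, and
\begin{equation}\label{SizeEQ}
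|F|\leq q^{(8d)^{2^d}}.
\end{equation}
The right side of \eqref{ConcatEQ} is $\cnt\tau w+\cnt\tau{w'}$ plus a polynomial in counts of smaller patterns. By induction on the size of $\tau$, the classes of $w$ and $ww'$ determine the class of $w'$. A finite monoid with this cancellation property is a group.

For a letter $a$, let $H_a$ be the subgroup of classes that contain a word without $a$. Deleting every $a$ from a word keeps the counts of patterns without $a$ and sets the other counts to zero. It therefore defines a homomorphism $\pi_a:F\to H_a$. This homomorphism is the identity on $H_a$, commutes with every $\pi_b$, and maps every $H_b$ into itself.

The following lemma tests membership in a product of two of these subgroups. A \textit{path from $a$ to $b$} means a directed path, possibly of length zero, from a vertex with letter $a$ to a vertex with letter $b$.

\begin{lemma}\label{ProductLEM}
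Let $a,b$ be letters, possibly equal, and let $g\in F$.
\begin{enumerate}
\item If $g\in H_aH_b$, then $\cnt\tau g=0$ for every pattern $\tau$ with a path from $a$ to $b$.
\item If $g\notin H_aH_b$, then there is a pattern containing both letters such that every reorientation $\tau$ of it with a path from $a$ to $b$ has $\cnt\tau g\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, represent $g$ by $ww'$, where $w$ has no $a$ and $w'$ has no $b$. The start of the path must be sent into $w'$. Then its end must also be sent into $w'$, which is impossible.

For the second statement, put
\[
g'=\pi_a(g)\,\big(\pi_a\pi_b(g)\big)^{-1}\,\pi_b(g)\in H_aH_b.
\]
Then $\pi_a(g')=\pi_a(g)$ and $\pi_b(g')=\pi_b(g)$. Hence $g$ and $g'$ have the same count on every pattern that lacks $a$ or lacks $b$. Since $g\neq g'$, there is a smallest pattern on which they differ, and it contains both letters. By \eqref{ReverseEQ} and minimality, reversing an edge only changes the sign of $\cnt\tau g-\cnt\tau{g'}$. This difference is therefore nonzero for every reorientation $\tau$. If $\tau$ has a path from $a$ to $b$, then $\cnt\tau{g'}=0$ by the first statement.
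\end{proof}

Let $\Mc_{d,q}$ be the model on the inputs $1,\dots,d$ with the predictors
\begin{equation}
f_g(a)=gH_a,\qquad g\in F.
\end{equation}
A set of points is consistent exactly when the corresponding cosets have a common element. Numbering the cosets separately at each input, we need at most $|F|$ labels.

\begin{lemma}\label{SquareLEM}
The model $\Mc_{d,q}$ is pairwise and has conflict dimension one.
\end{lemma}
\begin{proof}
Let $V_1,\dots,V_k$ be pairwise intersecting cosets. By induction, some $g$ lies in $V_1,\dots,V_{k-1}$. After a left translation, we may assume that $V_k=H_a$. Each other $V_i$ meets $H_a$, so $V_i=h_iH_{b_i}$ with $h_i\in H_a$. Applying $\pi_a$ to $g\in h_iH_{b_i}$ gives $\pi_a(g)\in h_iH_{b_i}$. Thus $\pi_a(g)$ lies in all $k$ cosets, and the model is pairwise.

Two different cosets of $H_1$ form a conflict set of order one. Suppose that there is one of order two, with inconsistent pairs $\{A,A'\}$ and $\{B,B'\}$. The points $A$ and $B$ are distinct and consistent. After a left translation, $A=H_a$ and $B=H_b$ with $a\neq b$. Since $A'$ meets $B$ and $B'$ meets $A$, we can write
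\[
A'=v^{-1}H_{a'}\ \text{ with } v\in H_b,\qquad B'=uH_{b'}\ \text{ with } u\in H_a.
\]
The conditions $A\cap A'=\emptyset$, $B\cap B'=\emptyset$ and $A'\cap B'\neq\emptyset$ become
\begin{equation}\label{SquareEQ}
v\notin H_{a'}H_a,\qquad u\notin H_bH_{b'},\qquad vu\in H_{a'}H_{b'}.
\end{equation}

Apply Lemma \ref{ProductLEM} to $v$, and direct all edges of the resulting pattern toward a root with letter $a$. We obtain a pattern $\sigma$ that contains $a'$ and has $\cnt\sigma v\neq0$. Since $v\in H_b$, it has no letter $b$. Apply the lemma to $u$, and direct all edges away from a root with letter $b$. We obtain a pattern $\tau$ that contains $b'$ and has $\cnt\tau u\neq0$. Since $u\in H_a$, it has no letter $a$.

Form a tree $\rho$ by adding an edge from the root of $\sigma$ to the root of $\tau$. We check that $\rho$ is a pattern. A connected subtree that avoids the new edge lies in $\sigma$ or in $\tau$. One that uses the new edge carries both $a$ and $b$. If it carries $k$ letters, then its parts in $\sigma$ and in $\tau$ each carry at most $k-1$ letters. It therefore has at most $2\cdot2^{k-2}$ vertices.

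Represent $v$ by a word without $b$ and $u$ by a word without $a$, and count $\rho$ in their concatenation. The root of $\sigma$ must be sent into the first word, and hence so must all of $\sigma$. The root of $\tau$ must be sent into the second word, and hence so must all of $\tau$. Since $q$ is prime,
\[
\cnt\rho{vu}=\cnt\sigma v\cnt\tau u\neq0.
\]
But $\rho$ has a path from $a'$ to $b'$ through the two roots. By Lemma \ref{ProductLEM}, this contradicts the last condition in \eqref{SquareEQ}.
\end{proof}

Thus $\Mc_{d,q}$ is easy to assess, whatever the values of $d$ and $q$. Learning it becomes harder as they grow.

\begin{lemma}\label{HardLEM}
For every learning rule with $n$ samples, there is a distribution $P$ with $R_P(\Mc_{d,q})=0$ and $\Eb R_P(\hat f)\geq1-n/d-1/q$.
\end{lemma}
\begin{proof}
Choose $g$ uniformly from $F$, and let $P$ be uniform on the $d$ points $(a,f_g(a))$. The input of a test point appears in the sample with probability at most $n/d$. Condition on all the inputs, and suppose that the test input $a$ does not appear.

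Multiply $g$ on the right by the word consisting of $i$ copies of $a$, where $i$ is uniform on $\{0,\dots,q-1\}$. This preserves the law of $g$. It also preserves the sample, because that word lies in $H_b$ for every $b\neq a$. The number of letters $a$ modulo $q$ is constant on each coset of $H_a$, so the $q$ values of $i$ give $q$ different test labels. The prediction is therefore correct with conditional probability at most $1/q$. Averaging over $g$ proves the lemma.
\end{proof}

\subsection{An Unlearnable Model that Can Be Assessed}

We now combine these finite models into one.

\begin{theorem}\label{MainTH}
There is a model $\Mc^*$, with countably many inputs and labels, such that for every $n\geq1$,
\begin{equation}
\AErr_n(\Mc^*)\leq\frac{C}{\sqrt n}\qquad\text{and}\qquad\LErr_n(\Mc^*)=1.
\end{equation}
The second equality holds even if the distributions are restricted to those with $R_P(\Mc^*)=0$.
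\end{theorem}
\begin{proof}
Let the inputs be the positive integers. For each prime $q$, take the group $F$ with $d=q$, and put $H_x=\{1\}$ for $x>d$. Define $f_{q,g}(x)=(q,gH_x)$ for $g\in F$. Let $\Mc^*$ consist of all these predictors and the constant predictor $0$.

Call a consistent point private if its label is $0$, or if its label is $(q,\cdot)$ and its input exceeds $q$. Exactly one predictor is correct at a private point. Hence a pairwise consistent set that contains a private point is consistent. Also, the neighbors of a private point are pairwise adjacent, so it lies on no induced four-cycle. The other consistent points are those of the models $\Mc_{q,q}$, and points with different values of $q$ are not adjacent.

By Lemma \ref{SquareLEM}, $\Mc^*$ is pairwise and has conflict dimension one. Theorem \ref{ConflictTH} gives the first claim. Lemma \ref{HardLEM} gives $\LErr_n(\Mc^*)\geq1-(n+1)/q$ for every prime $q$, which proves the second.
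\end{proof}

The constant in Theorem \ref{MainTH} does not depend on the distribution. With $\mathcal{O}(\varepsilon^{-2})$ samples, one knows the best accuracy in $\Mc^*$ to within $\varepsilon$. No sample size guarantees any fraction of that accuracy.

Conversely, a learnable model need not be assessable, as a variant of an example in \cite{daniely} shows. For $t\geq1$ and $s\in\{0,1\}^t$, let $f_s$ have the label $0$ at the inputs $(t,i,s_i)$, $i\leq t$, and the label $(t,s)$ elsewhere. This model is learnable, because one nonzero label identifies the predictor. Its Natarajan dimension is one, but its conflict dimension is infinite.

\subsection{S-NER Model Selection among Unlearnable Models}

Next, we use copies of $\Mc^*$ as the candidate expansions of S-NER. The inputs are pairs $(j,x)$, where $j\in\{1,\dots,L\}$ indexes a block. For $\Ic\subseteq\{1,\dots,L\}$, let
\[
\Mc_\Ic=\{f:\ f(j,\cdot)\in\Mc^*\text{ for }j\in\Ic,\quad f(j,\cdot)=0\text{ for }j\notin\Ic\}.
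\]
These models are nested by inclusion of $\Ic$. Adding block $j$ lowers the minimum risk by
\begin{equation}\label{GainEQ}
G_j(P)=\sup_{f\in\Mc^*}P\{\text{block }j,\ f(x)=y\}-P\{\text{block }j,\ y=0\}\geq0.
\end{equation}
The most parsimonious model with the least minimum risk is indexed by $\Ic^*=\{j:G_j(P)>0\}$. Let $\hat\Ic$ be the output of S-NER, started from the empty set.

\begin{theorem}\label{SortTH}
Let $0<\delta<1$ and $\gamma=C\sqrt{\ln(2/\delta)/n}$. For every $L$ and every $P$, with probability at least $1-\delta$,
\begin{equation}
\{j:G_j(P)\geq2\gamma\}\subseteq\hat\Ic\subseteq\Ic^*.
\end{equation}
At the same time, $\LErr_n(\Mc_\Ic)=1$ for every nonempty $\Ic$ and every $n$.
\end{theorem}
\begin{proof}
See Appendix \ref{APPB}.
\end{proof}

If every nonzero gain is at least $\varepsilon$, then S-NER finds $\Ic^*$ exactly from $\mathcal{O}(\varepsilon^{-2}\ln(2/\delta))$ samples, for any number of candidates. The next section asks how much of this separation survives with finitely many labels.

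\section{Models with Finitely Many Labels}\label{Sec6}

A model that is easy to assess has a small conflict dimension, and hence a small Natarajan dimension. The following theorem turns this into a learning guarantee. Its dependence on the number of labels is exponentially smaller than in the classical bounds.

\begin{theorem}\label{LearnTH}
Let $\Mc$ have at most $J\geq2$ labels and Natarajan dimension at most $\nu$, where $\nu\geq1$. For $0<\varepsilon<1$, put
\[
m=\frac{\nu}{\varepsilon}\Big(\log\frac2\varepsilon+\log\log J\Big).
\]
\begin{enumerate}
\item There is a rule with at most $Cm$ samples whose expected risk is at most $\varepsilon$ whenever some predictor in $\Mc$ has risk zero.
\item $\LErr_n(\Mc)\leq\varepsilon$ for every $n\geq Cm/\varepsilon^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{APPC}.
\end{proof}

Let $n_A(\Mc)$ be the least $n\geq1$ with $\AErr_n(\Mc)\leq1/8$, and let $n_L(\Mc)$ be the least $n\geq1$ with $\LErr_n(\Mc)\leq1/8$. Let $\Lambda(J)$ be the supremum of $n_L/n_A$ over the models with at most $J$ labels and finite $n_A$.

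\begin{theorem}\label{RatioTH}
For all sufficiently large $J$,
\begin{equation}
c\log\log\log J\leq\Lambda(J)\leq C\log\log J.
\end{equation}
\end{theorem}
\begin{proof}
By the first statement of Theorem \ref{ConflictTH}, the conflict dimension is less than $n_A$. Theorem \ref{LearnTH} with $\nu=n_A$ and $\varepsilon=1/8$ gives the upper bound.

For the lower bound, take $\Mc_{d,5}$ with the largest $d$ such that $5^{(8d)^{2^d}}\leq J$. Then $d=(1-o(1))\log\log\log J$, and by \eqref{SizeEQ} the model has at most $J$ labels. Lemma \ref{SquareLEM} and Theorem \ref{ConflictTH} give $n_A\leq C$. Lemma \ref{HardLEM} gives $n_L>d/2$.
\end{proof}

Other estimators of the minimum risk change the upper bound only slightly. If any estimator reaches the accuracy $\varepsilon_0$ with $n$ samples, as in Theorem \ref{ConflictTH}, then the conflict dimension is at most $Cn\log(2n)$. Hence $n_L\leq Cn\log(2n)\log\log J$ for $J\geq4$.

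\section{Applications}\label{Sec7}

\subsection{The Natarajan and DS Dimensions}

The DS dimension characterizes multiclass learnability \cite{ds,brukhim}. It is the largest $n$ such that the restriction of the model to some $n$ inputs contains a finite nonempty set $B$ with the following property: for each element of $B$ and each coordinate, another element of $B$ differs from it at exactly that coordinate.

\begin{corollary}
A model with $J\geq4$ labels and Natarajan dimension $\nu\geq1$ has DS dimension at most $C\nu\log\log J$. There are models with at most $J$ labels, Natarajan dimension one, and DS dimension $(1-o(1))\log\log\log J$.
\end{corollary}
\begin{proof}
If such a set $B$ exists on $n\geq\nu$ inputs, Lemma \ref{DegreeLEM} in Appendix \ref{APPC} gives $n/\nu<\log(en/\nu)+\log\log J+5$. This proves the upper bound. For the lower bound, take the model $\Mc_{d,5}$ from the proof of Theorem \ref{RatioTH}. Its predictors $f_g$ and $f_{ga}$ differ at exactly the input $a$.
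\end{proof}

\subsection{Complexes without Empty Squares}

Take $q=2$, and regard the consistent sets of $\Mc_{d,2}$ as the faces of a simplicial complex of dimension $d-1$. By Lemma \ref{SquareLEM}, this complex is flag and has no induced four-cycle. An element of $\bigcap_{b\neq a}H_b$ is fixed by every $\pi_b$ with $b\neq a$, so this subgroup is $\{1,a\}$. Each face of dimension $d-2$ therefore lies in exactly two maximal faces.

We recover the existence theorem of \cite{js}, now with at most $d\cdot2^{(8d)^{2^d}}$ vertices. To our knowledge, earlier constructions give only bounds of tower type. A doubly exponential number of vertices is known to be necessary \cite{ckv}.

\section{Conclusion}\label{Sec8}

We have shown that the minimum risk of a model can be estimated at the rate $n^{-1/2}$, under every distribution, even when no rule can learn the model. Tests on the SEER therefore remain valid for some nested families in which no nontrivial model is learnable. For pairwise models, the conflict dimension determines the assessment error up to a constant factor. With $J$ labels, the advantage of assessment over learning is unbounded in $J$ but at most doubly logarithmic.

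Two questions remain open. We have not closed the gap between $\log\log\log J$ and $\log\log J$ in Theorem \ref{RatioTH}. We also have no combinatorial characterization of the assessment error for models that are not pairwise.

\appendix

\section{Proof of Theorem \ref{GrowthTH}}\label{APPA}

For a set $U$ of points, let
\[
\omega_U(P)=\sup_{f\in\Mc}P\{(x,y)\in U:f(x)=y\}.
\]
When $U$ is the whole space, we write $\omega(P)=1-R_P(\Mc)$. Jensen's inequality gives $\Eb\omega_U(P_n)\geq\omega_U(P)$. Since the space is countable, $P_n$ tends to $P$ in total variation, and so $\Eb\omega_U(P_n)\to\omega_U(P)$. The theorem is trivial for $n<t$. We assume $n\geq t$ and put $\lambda_n=t\ln(2en/t)$.

\medskip\noindent\textbf{Step 1: a bound with a logarithmic factor.}
Draw $z_1,\dots,z_{2n}$ from $P$, and let $\mu$ be their empirical distribution. Use independent uniform signs $\xi_i$ to choose one of $z_i,z_{n+i}$ for each $i$. The chosen points are an i.i.d.\ sample from $P$. Their empirical distribution gives a set $A$ the mass $\mu(A)+X_A$, where
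\[
X_A=\frac1{2n}\sum_{i=1}^n\xi_i\big(\mathbf 1_A(z_i)-\mathbf 1_A(z_{n+i})\big).
\]
Let $\Ac$ be the family of maximal consistent subsets of $U\cap\{z_1,\dots,z_{2n}\}$. Then $\ln|\Ac|\leq\lambda_n$, and
\begin{equation}\label{HalfEQ}
\Eb\omega_U(P_n)-\Eb\omega_U(P_{2n})=\Eb\Big[\max_{A\in\Ac}\big(\mu(A)+X_A\big)-\omega_U(\mu)\Big].
\end{equation}
Given the points, each $X_A$ is sub-Gaussian with variance proxy $1/(4n)$. By the maximal inequality, \eqref{HalfEQ} is at most $\sqrt{\lambda_n/(2n)}$. Sum this bound over the sample sizes $2^in$, using $\lambda_{2^in}\leq(i+1)\lambda_n$. For every $P$ and $U$, we obtain
\begin{equation}\label{CrudeEQ}
\Eb\omega_U(P_n)-\omega_U(P)\leq5\sqrt{\lambda_n/n}.
\end{equation}

\medskip\noindent\textbf{Step 2: packing the nearly optimal sets.}
Fix the $2n$ points, and let $\Ac$ now be the family of all their maximal consistent subsets. Put $\eta=\sqrt{\lambda_n/(2n)}$ and
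\[
\Ac_\eta=\{A\in\Ac:\mu(A)\geq\omega(\mu)-\eta\}.
\]
Let $4\eta\leq s\leq1$ and $\kappa=\lceil(60/s)^4\rceil$. We claim that a subfamily of $\Ac_\eta$ with $\mu(A\triangle B)\geq s$ for all $A\neq B$ has at most $(e\kappa)^t$ members.

Since $\ln(2e\kappa)\leq2\sqrt\kappa$, we have
\begin{equation}\label{KappaEQ}
\frac{\ln(2e\kappa)}{\kappa}\leq\frac{s^2}{1800}.
\end{equation}
Take two members $A,B$, and put $U=A\cup B$. Then
\[
\mu(U)=\tfrac12\big(\mu(A)+\mu(B)+\mu(A\triangle B)\big)\geq\omega(\mu)+s/4\geq\omega_U(\mu)+s/4.
\]
Draw $j=t\kappa$ points from $\mu$. Let $V$ be the set of these points and $\mu_j$ their empirical distribution. Consider $D=\mu_j(U)-\omega_U(\mu_j)$. By \eqref{CrudeEQ}, applied to $\mu$, and by \eqref{KappaEQ}, we have $\Eb D\geq s/4-s/8=s/8$.

The variable $D$ is the least mass that must be removed from $U\cap V$ to make it consistent. Changing one draw changes it by at most $1/j$. McDiarmid's inequality and \eqref{KappaEQ} give
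\[
\Pb\{U\cap V\text{ is consistent}\}=\Pb\{D=0\}\leq e^{-js^2/32}<(2e\kappa)^{-2t}.
\]
If the claim fails, keep $\lfloor(e\kappa)^t\rfloor+1\leq(2e\kappa)^t$ members. By a union bound, there is a set $V$ of at most $j$ points such that $(A\cup B)\cap V$ is inconsistent for every pair of them. The sets $A\cap V$ then extend to different maximal consistent subsets of $V$. This contradicts $\Pi(j)\leq(e\kappa)^t$ and proves the claim.

\medskip\noindent\textbf{Step 3: removing the logarithm.}
A set outside $\Ac_\eta$ has $\mu(A)<\omega(\mu)-\eta$. Therefore
\begin{equation}\label{SplitEQ}
\max_{A\in\Ac}\big(\mu(A)+X_A\big)-\omega(\mu)\leq\max_{A\in\Ac_\eta}|X_A|+\Big(\max_{A\in\Ac}X_A-\eta\Big)_+.
\end{equation}
Given the points, the last term has expectation at most
\[
\int_0^\infty e^{\lambda_n-2n(\eta+u)^2}\,du\leq\int_0^\infty e^{-2nu^2}\,du\leq n^{-1/2}.
\]

For the first term, $X_A-X_B$ is sub-Gaussian with variance proxy $\mu(A\triangle B)/n$. Let $N(r)$ be the covering number of $\Ac_\eta$ at radius $r$ in the metric $\mu(A\triangle B)^{1/2}$. Step 2 gives $\ln N(r)\leq Ct\ln(e/r)$ for $2\sqrt\eta\leq r\leq1$. For every $r$, we have $\ln N(r)\leq\lambda_n$. Dudley's bound yields
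\[
\Eb_\xi\max_{A\in\Ac_\eta}|X_A|\leq\frac C{\sqrt n}\Big(1+\int_0^1\sqrt{\ln N(r)}\,dr\Big)\leq\frac C{\sqrt n}\big(\sqrt t+\sqrt{\eta\lambda_n}\big).
\]
Moreover, $\eta\lambda_n=t\sqrt{t/(2n)}\,\big(\ln(2en/t)\big)^{3/2}\leq Ct$. By \eqref{HalfEQ} and \eqref{SplitEQ},
\[
\Eb\omega(P_n)-\Eb\omega(P_{2n})\leq C\sqrt{t/n}.
\]
Summing over the sample sizes $2^in$ proves the bound on the bias. One observation changes $\omega(P_n)$ by at most $1/n$, so its variance is at most $1/n$. This proves the bound on the second moment. \qed

\section{Proof of Theorem \ref{SortTH}}\label{APPB}

Let $p_j$ be the probability of block $j$, and let $n_j$ be the number of observations in it. Blocks with $p_j=0$ have zero true and empirical gain, so we may ignore them. Let $Q_j$ be the conditional distribution of $(x,y)$ in block $j$, and let $\hat Q_j$ be its empirical version. Put
\[
g(Q)=1-R_Q(\Mc^*)-Q\{y=0\}\in[0,1].
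\]
By \eqref{GainEQ}, $G_j(P)=p_j\,g(Q_j)$ and $G_j(P_n)=(n_j/n)\,g(\hat Q_j)$. The latter is zero when $n_j=0$.

Given $n_j\geq1$, the observations in block $j$ are i.i.d.\ from $Q_j$. Theorem \ref{GrowthTH} and Lemma \ref{CliqueLEM} show that the conditional mean square error of $g(\hat Q_j)$ is at most $C/n_j$. Hence
\[
\Eb\big(G_j(P_n)-G_j(P)\big)^2\leq\frac{2C\,\Eb n_j}{n^2}+2\,\mathrm{Var}\Big(\frac{n_j}n\Big)\leq\frac{(2C+2)\,p_j}n.
\]
Let $W=\max_j|G_j(P_n)-G_j(P)|$. Since $\sum_jp_j=1$, summing over $j$ gives $\Eb W^2\leq C/n$. One observation changes $W$ by at most $2/n$. By McDiarmid's inequality, $W<\gamma$ with probability at least $1-\delta$, provided that the constant in $\gamma$ is large enough.

The SEER for adding block $j$ equals $G_j(P_n)$, whichever blocks are already present. Thus S-NER returns $\hat\Ic=\{j:G_j(P_n)\geq\gamma\}$, and both inclusions follow from $W<\gamma$. Finally, for $j\in\Ic$, apply Theorem \ref{MainTH} to distributions supported on block $j$. This gives $\LErr_n(\Mc_\Ic)=1$. \qed

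\section{Proof of Theorem \ref{LearnTH}}\label{APPC}

Let $B\subseteq\{1,\dots,J\}^n$. The \textit{degree} of $h\in B$ is the number of coordinates $i$ such that some element of $B$ differs from $h$ at exactly the coordinate $i$. The next lemma applies a form of Natarajan's counting bound \cite{natarajan} repeatedly, squaring a lower bound on $|B|$ each time. For flag complexes without induced four-cycles, doubly exponential growth of this kind appears in \cite{ckv}.

\begin{lemma}\label{DegreeLEM}
Let $1\leq\nu\leq n$ and $J\geq2$. Every nonempty $B\subseteq\{1,\dots,J\}^n$ of Natarajan dimension at most $\nu$ has an element of degree less than
\[
D_n=\nu\big(\log(en/\nu)+\log\log J+5\big).
\]
\end{lemma}
\begin{proof}
For a set $T$ of coordinates, let $B_T$ be the projection of $B$ onto $T$. A \textit{box} of $B$ is a set $T$ together with an unordered pair of distinct labels at each of its coordinates, such that all $2^{|T|}$ combinations occur in $B_T$. The empty box is included. Every box has $|T|\leq\nu$.

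We first show by induction that $B$ has at least $|B|$ boxes. This is clear if $|B|=1$. Otherwise, split $B$ according to the label at a coordinate $i$ where it is not constant. No box of a part uses $i$. A box shared by exactly $r$ parts is itself a box of $B$, and it gives $\binom r2$ further boxes that use $i$. Since $1+\binom r2\geq r$, the claim follows.

A box on $T$ is determined by two opposite corners, both of which lie in $B_T$. With $\Sigma=(en/\nu)^\nu$, we obtain
\begin{equation}\label{BoxEQ}
|B|\leq\sum_{|T|\leq\nu}|B_T|^2\leq\Sigma\max_{|T|\leq\nu}|B_T|^2\leq\Sigma J^{2\nu}.
\end{equation}

Let $\varphi(k)$ be the least size of a nonempty subset of $\{1,\dots,J\}^n$ with Natarajan dimension at most $\nu$ and all degrees at least $k$. Put $\varphi(k)=\infty$ if there is none. Fixing the labels at $r$ coordinates lowers each degree by at most $r$. In particular, splitting at a nonconstant coordinate gives $\varphi(k)\geq2\varphi(k-1)$, so $\varphi(k)\geq2^k$.

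Let $k\geq\nu$, and let $B$ attain $\varphi(k)$. For $|T|\leq\nu$, each element of $B_T$ has at least $\varphi(k-\nu)$ preimages in $B$. Hence $|B_T|\leq|B|/\varphi(k-\nu)$. Substituting this into \eqref{BoxEQ} gives
\begin{equation}\label{SquaringEQ}
\frac{\varphi(k)}\Sigma\geq\Big(\frac{\varphi(k-\nu)}\Sigma\Big)^2.
\end{equation}

Put $k_0=\lceil\log\Sigma\rceil+\nu$ and $j=\lceil\log\log J\rceil+2$. Then $\varphi(k_0)/\Sigma\geq2^\nu$. Applying \eqref{SquaringEQ} $j$ times gives
\[
\varphi(k_0+j\nu)/\Sigma\geq2^{\nu2^j}\geq J^{4\nu}.
\]
By \eqref{BoxEQ}, this forces $\varphi(k_0+j\nu)=\infty$. Since $k_0+j\nu\leq D_n$, the lemma follows.
\end{proof}

We now use the one-inclusion prediction method \cite{hlw,ds}. Put $n=\lceil Cm\rceil$, with $C$ large enough that $n\geq\nu$ and $D_n/n\leq\varepsilon/2$.

For each set $W$ of at most $n$ inputs, order the restrictions of $\Mc$ to $W$ by repeatedly deleting an element of least degree in the remaining set. Fix one such order for each $W$. By Lemma \ref{DegreeLEM}, each element has degree less than $D_n$ when it is deleted. If $|W|<n$, the lemma is applied after adding constant coordinates.

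Given a consistent training sequence of length at most $n-1$ and a test input $x$, let $W$ consist of $x$ and the training inputs. Among the restrictions to $W$ that agree with the training data, choose the last in the order, and predict its label at $x$.

Suppose that $f\in\Mc$ is correct on a sequence of at most $n$ points, and that one point is left out and predicted from the others. The set $W$ is the same for every choice of that point. An error requires that its input occurs only once in the sequence. It also requires that a later element of the order differs from $f|_W$ at exactly this input. Hence fewer than $D_n$ choices give an error. By exchangeability, the expected risk with $n-1$ training points is at most $D_n/n$ when $f$ has risk zero. This proves the first statement.

For the second statement, we use the reduction from the agnostic to the realizable case in \cite{hopkins}. Draw $n-1$ points, and train the above predictor on each consistent subsequence. This gives at most $2^{n-1}$ candidates. Fix $f\in\Mc$, and let $h_f$ be the candidate trained on the points where $f$ is correct. Apply the leave-one-out bound to the points where $f$ is correct among these $n-1$ points and a fresh point $(x,y)$. Exchangeability gives
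\[
\Pb\{f(x)=y,\ h_f(x)\neq y\}\leq D_n/n.
\]
Thus $\Eb R_P(h_f)\leq R_P(f)+\varepsilon/2$.

Finally, select the candidate with the least empirical risk on $n'=\lceil16n/\varepsilon^2\rceil$ new points. By the maximal inequality, this adds at most $2\sqrt{n/n'}\leq\varepsilon/2$ to the expected risk. Taking the infimum over $f\in\Mc$ gives $\LErr_{n+n'}(\Mc)\leq\varepsilon$. A rule may ignore additional observations, so the bound holds for all larger sample sizes. \qed

\end{document}
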